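\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\norm}[1]{\lVert#1\rVert_2}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\one}{\mathbf{1}}

\title{The Exact Threshold for Multistep $Q$-Superlinear Convergence of Cyclic Steepest Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cyclic steepest descent keeps one exact line-search stepsize for $m\ge2$
consecutive iterations. A simplified model of Dai and Fletcher predicts that,
on a strictly convex quadratic with $n\ge2$ distinct eigenvalues, the method
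is $m$-step superlinear precisely when $m\ge(n+1)/2$. We prove, for the actual
method and every spectrum, that this condition is necessary and sufficient for
$m$-step $Q$-superlinear convergence from almost every initial point. If
$n<2m$, the ratio of errors $m$ iterations apart almost always tends to zero
doubly exponentially. If $n=2m$, orbits along which this ratio tends to zero
exist, even with all spectral components nonzero, but they form a null set.
If $n>2m$, no orbit with all components nonzero has this property. In both
negative statements, $m$ steps may be replaced by any fixed number of steps.
We also show that in every dimension at least two, the pairs of Hessian and
initial point with superlinear convergence are dense. So, unlike the
Barzilai--Borwein method, cyclic steepest descent has no open family of
quadratic problems with a geometric lower bound on the error. We do not decide
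whether such a lower bound holds almost everywhere when $n>2m$.
\end{abstract}

\section{Introduction}

Cyclic steepest descent (CSD) performs an exact line search once every $m$
iterations and keeps the resulting stepsize until the next search. It belongs
to the gradient methods with retards of Friedlander, Mart\'inez, Molina, and
Raydan~\cite{friedlander}. Dai and Fletcher~\cite{daifletcher} analyzed a
simplified model, obtained by dropping the bounded terms from the recurrence
for the logarithms of the gradient components. For $n$ distinct eigenvalues,
the model is $m$-step superlinear when $n<2m$ and linear when $n\ge2m$; see
also the account in~\cite{gu}. Dai's ICM survey~\cite{daiicm} proposes the same
condition, written $m\ge(n+1)/2$, for $R$-superlinear convergence of the actual
method. Li and Wang~\cite{liwang} gave explicit orbits showing that such a
statement cannot cover all initial points, and Gu~\cite{gu} proved it for
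almost all of them. Gu's theorem bounds the errors but not their ratios, and
it leaves the range $n\ge2m$ open.

We prove that $m\ge(n+1)/2$ is the exact threshold for the actual method in the
$m$-step sense (Corollary~\ref{cor:threshold}). Throughout, $m\ge2$, $n\ge2$,
and the spectrum is arbitrary. For $n<2m$, Theorem~\ref{thm:below} shows that
the ratio of errors $m$ iterations apart tends to zero doubly exponentially
from almost every initial point. This contains Gu's theorem. For $n>2m$,
Theorem~\ref{thm:above} shows that \emph{every} orbit that keeps more than $2m$
spectral components has infinitely many cycles that reduce the error by only a
bounded factor. At $n=2m$ the same holds for almost every orbit
(Theorem~\ref{thm:critical}), but not for every full-support orbit
(Proposition~\ref{prop:exception}). Thus the superlinear orbits of full
support are almost all, a nonempty null set, or none, according as $n<2m$,
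$n=2m$, or $n>2m$.

Theorem~\ref{thm:dense} limits what can be true in large dimension. The pairs
of Hessian and initial point for which CSD is $m$-step $Q$-superlinear are
dense in every dimension $N\ge2$. In contrast, Li, Jiang, and
Hong~\cite{lijianghong} constructed, for every $N\ge4$, an open set of such
pairs on which the Barzilai--Borwein errors have a geometric lower bound.

One part of the prediction is not proved here. Infinitely many slow cycles are
compatible with $R$-superlinear convergence, and we do not obtain a geometric
lower bound for almost every orbit when $n>2m$. Remark~\ref{rem:open}
identifies the missing estimate.

The recurrence for the spectral weights goes back to Akaike~\cite{akaike}, and
the leading terms of our one-cycle estimates are those of Dai and Fletcher. The
constant Jacobian and the count of inverse branches in
Lemma~\ref{lem:branches} are due to Gu~\cite{gu}, who extended them to reused
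Ritz values in~\cite{guritz}. Lemma~\ref{lem:resonance} adapts his thin-band
estimate. The case $n=2$ is classified in~\cite{liwangtwo}, and the balanced
vectors in Lemma~\ref{lem:model} are a standard device for linear subdivisions
of a simplex~\cite{kerckhoff}. Three further ingredients connect the model to
the actual method. Below the threshold, we match the inverse branches of CSD
with those of the model and obtain a pointwise bound on the density of the
iterates. Above it, we observe that a cancellation in the Rayleigh quotient,
which the model ignores, always comes with a slow cycle. At $n=2m$, the bounded
terms that the model drops decide the outcome: they form a martingale over the
possible orders of the dominant components.

Section~\ref{sec:csd} sets up the method and the notions of convergence.
Section~\ref{sec:threshold} contains the results and their proofs.
Section~\ref{sec:conclusions} states what remains open.

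\section{Cyclic Steepest Descent}
\label{sec:csd}

Consider
\[
  f(x)=\tfrac12(x-x_*)^{\trans}A(x-x_*),\qquad x\in\R^N,\quad A=A^{\trans}\succ0,
\]
and write $e_k=x_k-x_*$ and $g_k=Ae_k$. Let $\lambda_1<\dots<\lambda_n$ be the
distinct eigenvalues of $A$, with spectral projectors $\Pi_1,\dots,\Pi_n$. In
cycle $t=0,1,\dots$, CSD performs the updates
\[
  x_{mt+j+1}=x_{mt+j}-\frac{g_{mt+j}}{\mu_t}\quad(0\le j<m),
  \qquad
  \mu_t=\frac{g_{mt}^{\trans}Ag_{mt}}{g_{mt}^{\trans}g_{mt}}.
\]
The weights $w_{t,i}=\norm{\Pi_ig_{mt}}^2/\norm{g_{mt}}^2$ satisfy
\begin{equation}\label{eq:weights}
  \mu_t=\sum_i\lambda_iw_{t,i},\qquad
  w_{t+1,i}\propto w_{t,i}(\lambda_i-\mu_t)^{2m},\qquad
  \frac{\norm{g_{mt+j}}^2}{\norm{g_{mt}}^2}
  =\mu_t^{-2j}\sum_iw_{t,i}(\lambda_i-\mu_t)^{2j}
\end{equation}
for $1\le j\le m$.

Component $i$ is \emph{active} if $\Pi_ig_k\ne0$. It becomes inactive,
permanently, when $\mu_t=\lambda_i$; this is a \emph{resonance}. If at least
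two components are active, then $\mu_t$ lies strictly between the extreme
active eigenvalues, so the method never terminates. An orbit has \emph{full
support} if all $n$ components are active at every iteration.

A nonterminating orbit is \emph{$p$-step $Q$-superlinear} if
$\norm{e_{k+p}}/\norm{e_k}\to0$. This implies $R$-superlinear convergence,
that is, $\norm{e_k}^{1/k}\to0$; see~\cite[Chapter~9]{ortega}. We put
\[
  d=n-1,\qquad q=2m-1\ge3 .
\]
The constants $c$ and $C$, and those implied by $O(\cdot)$ and $\asymp$,
depend only on $m$ and the spectrum. In particular
$\norm{e_k}\asymp\norm{g_k}$.

\section{The Exact Threshold}
\label{sec:threshold}

\subsection{One Cycle in Logarithmic Coordinates}

Positive weights correspond to points $z=(\log w_1,\dots,\log w_n)$ of
$X=\R^n/\R\one$. Let $\vol$ be Lebesgue measure on $X$ in the coordinates
$z_{i+1}-z_i$. By polar coordinates in each eigenspace, a null subset of $X$
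corresponds to a null set of initial points. One cycle is the map
\[
  (Tz)_i=z_i+2m\log|\lambda_i-\mu(z)|,\qquad \mu(z)=\sum_l\lambda_lw_l,
\]
defined off the set $\Sigma$ on which $\mu$ is an eigenvalue.

The \emph{leader} $a$ of $z$ is the index of its largest coordinate, and the
\emph{runner-up} $b$ is the index of its second largest, with ties broken by
index. Define
\[
  h_i=z_a-z_i,\qquad \delta=h_b,\qquad D=\sum_ih_i,\qquad
  \rho=\max\Bigl\{0,\ -\log\min_i|\mu-\lambda_i|-\delta\Bigr\}.
\]
We call $h_i$ the \emph{depth} of component $i$ and $\delta$ the \emph{lead}.
The number $\rho$ measures how much closer $\mu$ is to the spectrum than the
lead alone explains. Where the leader is $a$, the depths $(h_i)_{i\ne a}$ are
volume-preserving coordinates, so $\vol\{D\le L\}\le CL^d$. A subscript $t$ on
$a,\delta,D,\rho$ refers to the point $T^tz$.

The first lemma is Lemma~5.1 of~\cite{gu}. It is stated there for $n<2m$, so we
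repeat the short argument, which does not use this restriction.

\begin{lemma}[Inverse branches]\label{lem:branches}
Off $\Sigma$, $|\det DT|=q$. Every $z'\in X$ has exactly $d$ preimages
$S_1z',\dots,S_dz'$, and $\mu(S_jz')$ is the zero in
$(\lambda_j,\lambda_{j+1})$ of
\begin{equation}\label{eq:F}
  F(\nu)=\sum_le^{z'_l}(\lambda_l-\nu)^{-q}.
\end{equation}
Each $S_j$ is smooth, jointly in $z'$ and the spectrum. Consequently $T$
carries a density $\psi$ to $q^{-1}\sum_j\psi\circ S_j$, and
$\vol(T^{-1}E)=(d/q)\vol(E)$.
\end{lemma}

\begin{proof}
We have $DT=I+2m\,uv^{\trans}$, where $u_i=1/(\mu-\lambda_i)$ and
$v_i=\partial\mu/\partial z_i=w_i(\lambda_i-\mu)$. Since $v^{\trans}\one=0$
and $v^{\trans}u=-1$, the determinant on $X$ is $1-2m$. A preimage with mean
$\nu$ has weights proportional to $e^{z'_l}(\lambda_l-\nu)^{-2m}$, and these
have mean $\nu$ exactly when $F(\nu)=0$. On each spectral gap
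$(\lambda_j,\lambda_{j+1})$, the function $F$ has positive derivative and runs
from $-\infty$ to $+\infty$. It has no other zeros. The remaining claims follow
from the implicit function theorem and a change of variables.
\end{proof}

Since $\nabla\mu\ne0$, the set $\Sigma$ is null. Hence almost every orbit has
full support. Let $\one_i$ denote the $i$th unit vector, and put
\begin{equation}\label{eq:phi}
  \ell_{il}=\log|\lambda_i-\lambda_l|,\qquad
  \phi(a,b)=2m\Bigl(d\,\ell_{ab}-\sum_{l\ne a}\ell_{al}\Bigr).
\end{equation}

\begin{lemma}[One cycle]\label{lem:cycle}
There is a constant $M_0$ with the following properties. Let
$z\in X\setminus\Sigma$, and let primes refer to $z'=Tz$.
\begin{enumerate}
\item[(a)] $\sum_lw_l(\lambda_l-\mu)^{2j}\asymp e^{-\delta}$ for $1\le j\le m$.
\item[(b)] $z'=z-2m\delta\,\one_a+O(1+\rho)$ and
  $D'=D+(2m-n)\delta+2m\rho+O(1)$.
\item[(c)] $\delta'\le q\delta+C$.
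\item[(d)] If $\delta\ge M_0$, then $a'\ne a$, and $z$ is the only preimage of
  $z'$ with leader $a$ and lead at least $M_0$.
\item[(e)] If $\delta,\delta'\ge M\ge M_0$, then $a'=b$, the mean $\mu$ lies in
  the spectral gap that adjoins $\lambda_a$ on the side of $\lambda_b$, and
  \[
    h'_a=q\delta+O(e^{-M}),\qquad
    D'=D+(2m-n)\delta+\phi(a,b)+O(e^{-M}).
  \]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda_i$ be an eigenvalue nearest to $\mu$. We have $w_a\ge1/n$, and
$w_l\le w_b=e^{-\delta}w_a$ for $l\ne a$. Therefore
\begin{equation}\label{eq:basic}
  |\mu-\lambda_a|\le Ce^{-\delta},\qquad
  |\mu-\lambda_l|\asymp1\quad(l\ne i).
\end{equation}
In particular, $i\ne a$ implies $\delta=O(1)$.

(a) By~\eqref{eq:basic}, every term is $O(e^{-\delta})$. One of $a,b$ differs
from $i$, and its term is at least $ce^{-\delta}$.

(b) By~\eqref{eq:basic}, $-\log|\mu-\lambda_i|\ge\delta-C$, so this quantity
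equals $\delta+\rho+O(1)$. Hence
\[
  z'=z-2m(\delta+\rho)\one_i+O(1).
\]
This gives the first formula, both when $i=a$ and when $\delta=O(1)$. Part~(a)
with $j=m$ gives
\begin{equation}\label{eq:max}
  \max_lz'_l=z_a-\delta+O(1).
\end{equation}
The second formula follows from $D=n\max_lz_l-\sum_lz_l$.

(c) By~\eqref{eq:max}, it suffices to find two coordinates of $z'$ that are at
least $z_a-2m\delta-C$. All coordinates other than the $i$th change by $O(1)$.
So $a$ and $b$ serve if $i\notin\{a,b\}$. Otherwise write $\{a,b\}=\{i,j\}$.
Then $j$ serves, and so does any $l\notin\{a,b\}$ with $w_l\ge cw_j$. If there
is no such $l$ and $c$ is small enough, the $j$th term dominates
$\mu-\lambda_i=\sum_{l\ne i}w_l(\lambda_l-\lambda_i)$. Then
$z'_i\ge z_i+2m\log w_j-C\ge z_a-2m\delta-C$, and $i$ serves.

(d) For large $M_0$ we have $i=a$. Thus $z'_a\le z_a-2m\delta+C$, which is less
than the maximum in~\eqref{eq:max}, and $a'\ne a$. Suppose that $z'$ has two
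preimages with leader $a$ and lead at least $M_0$. Their means $\mu_\pm$ are
within $Ce^{-M_0}$ of $\lambda_a$ and lie in different spectral gaps, so
$\mu_-<\lambda_a<\mu_+$. Their weights are proportional to
$v_l^\pm=e^{z'_l}(\lambda_l-\mu_\pm)^{-2m}$.

Let $G$ be the sum~\eqref{eq:F} without its $a$th term, and put
$v=\min\{v_a^+,v_a^-\}$. The equations $F(\mu_\pm)=0$ read
$G(\mu_\pm)=v_a^\pm(\mu_\pm-\lambda_a)$. Hence
\[
  G(\mu_+)-G(\mu_-)\ge v(\mu_+-\mu_-).
\]
On the other hand, on $[\mu_-,\mu_+]$ and for either sign,
\[
  \frac{dG}{d\nu}\le C\sum_{l\ne a}e^{z'_l}\le C\sum_{l\ne a}v_l^\pm
  \le Ce^{-M_0}v_a^\pm .
\]
For large $M_0$ this derivative is less than $v$, a contradiction.

(e) By~\eqref{eq:basic},
\[
  z'_l=z_l+2m\ell_{al}+O(e^{-M})\qquad(l\ne a).
\]
Since $a'\ne a$, it follows that $w_l\le Ce^{-\delta'}w_{a'}$ for
$l\notin\{a,a'\}$. For large $M_0$, therefore, $a'=b$ and
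\[
  \mu-\lambda_a=w_b(\lambda_b-\lambda_a)\bigl(1+O(e^{-M})\bigr),\qquad
  w_b=e^{-\delta}\bigl(1+O(e^{-M})\bigr).
\]
This locates $\mu$ and gives $z'_a=z_a-2m\delta+2m\ell_{ab}+O(e^{-M})$. Now
substitute into $h'_a=z'_b-z'_a$ and $D'=nz'_b-\sum_lz'_l$, using
$z_b=z_a-\delta$.
\end{proof}

Two consequences translate leads into convergence rates along a full-support
orbit. By~\eqref{eq:weights} and part~(a),
$\norm{e_{mt+j}}^2\asymp e^{-\delta_t}\norm{e_{mt}}^2$ for $1\le j\le m$. Hence
\begin{equation}\label{eq:ratio}
  \frac{\norm{e_{k+m}}^2}{\norm{e_k}^2}\asymp e^{-\delta_{t+1}}
  \qquad\bigl(mt<k\le m(t+1)\bigr).
\end{equation}
By part~(c), a bound on one lead gives bounds on the next $p$ leads. So for
every $M$ and $p$ there is $c(M,p)>0$ such that
\begin{equation}\label{eq:stall}
  \delta_t\le M\quad\Longrightarrow\quad
  \norm{e_{mt+p}}\ge c(M,p)\norm{e_{mt}}.
\end{equation}
Thus the orbit is $m$-step $Q$-superlinear if $\delta_t\to\infty$. Otherwise it
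is not $p$-step $Q$-superlinear for any $p$.

\begin{lemma}[Near-resonances]\label{lem:resonance}
For almost every $z$ there is $K$ such that $\rho_t\le K(t+1)$ for all $t\ge0$.
\end{lemma}

\begin{proof}
We first show that, for $L\ge1$ and all sufficiently large $s$,
\begin{equation}\label{eq:thin}
  \vol\{D\le L,\ \rho\ge s\}\le CL^{d-1}e^{-s}.
\end{equation}
If $\rho\ge s$, then $|\mu-\lambda_i|\le e^{-\delta-s}$ for some $i$. Write
$\mu-\lambda_i=P_+-P_-$, where $P_+$ and $P_-$ are the sums of
$w_l|\lambda_l-\lambda_i|$ over $l>i$ and over $l<i$. One of $a,b$ differs from
$i$, so $P_++P_-\ge ce^{-\delta}$. For large $s$ this forces $1<i<n$ and
$|\log(P_+/P_-)|\le Ce^{-s}$. Increasing the coordinate $z_{i+1}-z_i$, with the
other $d-1$ coordinates fixed, increases $\log(P_+/P_-)$ by the same amount.
All coordinates lie in $[-L,L]$, so Fubini's theorem gives~\eqref{eq:thin}.

Let $E_K$ be the set of $z$ with $D(z)\le K$ and $\rho_t>K(t+1)$ for some $t$.
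Lemma~\ref{lem:cycle}(b) gives $D'\le(2m+1)D+2m\rho+C$. So at the first such
$t$ we have $D_t\le KC_0^{t+1}$, where $C_0$ does not depend on $K\ge1$. By
Lemma~\ref{lem:branches} and~\eqref{eq:thin},
\[
  \vol(E_K)\le C\sum_{t\ge0}(d/q)^t\,(KC_0^{t+1})^{d-1}e^{-K(t+1)}
  \longrightarrow0\qquad(K\to\infty).
\]
A point for which no $K$ works belongs to $E_K$ for all large $K$. Such points
therefore form a null set.
\end{proof}

\subsection{Below the Threshold}

\begin{theorem}[Almost-everywhere $Q$-superlinear convergence]\label{thm:below}
Let $2\le n<2m$ and
\[
  0<\gamma<\gamma_0:=\frac1{n-1}\log\frac{2m-1}{n-1}.
\]
For almost every initial point and all sufficiently large $k$,
\[
  \norm{e_{k+m}}\le\exp\bigl(-e^{\gamma k/m}\bigr)\,\norm{e_k}.
\]
\end{theorem}

A volume count shows at once that $D_t$ grows exponentially. We must show that
the lead, which is the smallest of the $d$ depths, grows as well. For this we
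compare $T$ with the model $z\mapsto z-2m\delta\one_a$. On vectors
$h\in\R_+^d$ of non-leader depths, the inverse branches of the model are the
linear maps $B_1,\dots,B_d$ given by
\[
  (B_ih)_i=h_i/q,\qquad (B_ih)_l=h_l+h_i/q\quad(l\ne i).
\]
Write $|h|$ for the $\ell^1$ norm, and define functions on
$\R_+^d\setminus\{0\}$ by
\[
  V_0(h)=|h|^{-d},\qquad V_{t+1}(h)=\frac1q\sum_{i=1}^dV_t(B_ih).
\]
They are invariant under permutations of the coordinates.

\begin{lemma}[Densities of the model]\label{lem:model}
If $d<q$, then for all $t$, all $i$, and all nonzero $h,\tilde h\in\R_+^d$,
\[
  V_t(h)\le q^d|h|^{-d},\qquad
  V_t(h)\le V_t(B_ih),\qquad
  V_t(\tilde h)\le\Bigl(1+q\,\frac{|h-\tilde h|}{|\tilde h|}\Bigr)^{d}V_t(h).
\]
\end{lemma}

\begin{proof}
We have $V_t(h)=q^{-t}\sum_\beta(\beta^{\trans}h)^{-d}$, where $\beta$ runs over
the $d^t$ vectors obtained from $\one$ by $t$ applications of the maps
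$B_i^{\trans}$. The map $B_i^{\trans}$ replaces $\beta_i$ by $|\beta|/q$ and
fixes the other entries. We claim that
\begin{equation}\label{eq:balanced}
  |\beta|/q\le\beta_l\le|\beta|\qquad(1\le l\le d).
\end{equation}
This holds for $\one$ because $d<q$. If it holds for $\beta$, then
$|B_i^{\trans}\beta|\le|\beta|$, so it holds for $B_i^{\trans}\beta$.

By~\eqref{eq:balanced}, $\beta^{\trans}B_ih\le\beta^{\trans}h$, which gives the
second inequality. The third follows from
$|\beta^{\trans}(h-\tilde h)|\le|\beta|\,|h-\tilde h|$ and
$\beta^{\trans}\tilde h\ge|\beta|\,|\tilde h|/q$.

Also by~\eqref{eq:balanced}, any two values of $V_t/V_0$ differ by a factor of
at most $q^d$. So the first inequality follows if $V_t$ and $V_0$ have the same
integral over the shell $\{1\le|h|\le2\}$. Now $\det B_i=1/q$, and the cones
$B_i\R_+^d=\{u\in\R_+^d:u_i=\min_lu_l\}$ tile $\R_+^d$. Since $V_t$ is
homogeneous of degree $-d$, polar coordinates show that its integrals over the
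two shells $\{1\le|B_i^{-1}u|\le2\}$ and $\{1\le|u|\le2\}$ in the $i$th cone
are equal. Substituting $u=B_ih$ and summing over $i$, we find that $V_{t+1}$
and $V_t$ have the same integral over the shell.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:below}]
Choose $\gamma<\gamma_1<\kappa<\gamma_0$. By Lemma~\ref{lem:branches},
\[
  \vol\{D_t\le e^{\kappa t}\}\le C(d/q)^te^{d\kappa t},
\]
which is summable in $t$. By the Borel--Cantelli lemma and
Lemma~\ref{lem:resonance}, almost every $z$ belongs, for some integer $K$, to
the set $\mathcal G$ defined by
\begin{equation}\label{eq:good}
  D_0\le K,\qquad \rho_t\le K(t+1),\qquad D_t\ge e^{\kappa t}/K\qquad(t\ge0).
\end{equation}
Fix $K$, and let $\psi_t$ be the density of the image of $\vol|_{\mathcal G}$
under $T^t$. Let $h(z)\in\R_+^d$ list the non-leader depths of $z$, and put
$W_t(z)=V_t(h(z))$.

\emph{Step 1: matching the preimages.} Fix $z'$ with $h(z')\ne0$. We assign its
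$d$ preimages bijectively to its $d$ non-leader indices. A preimage with lead
at least $M_0$ is assigned to its own leader. By Lemma~\ref{lem:cycle}(d),
these leaders are distinct and differ from the leader of $z'$. The remaining
preimages are assigned to the remaining indices arbitrarily.

Let $z$ be a preimage, assigned to the index $i$. Suppose first that
$\delta\ge M_0$, so that $i=a$. The point $y=z-2m\delta\one_a$ has depth
$q\delta$ at $a$ and depth $h_l(z)-\delta$ at each $l\ne a$. By
Lemma~\ref{lem:cycle}(b), the depths of $z'$ differ from those of $y$ by
$O(1+\rho)$. Hence
\[
  h_l(z)=h_l(z')+h_a(z')/q+O(1+\rho)\qquad(l\ne a).
\]
Up to a permutation of the coordinates, this says
$h(z)=B_ih(z')+O(1+\rho)$. If instead $\delta<M_0$, the same lemma gives
$h(z)=h(z')+O(1+\rho)$, again up to a permutation.

Suppose now that $\rho(z)\le K(t+1)$ and $D(z)\ge e^{\kappa t}/K$. In both
c\mbox{}ases the last two inequalities of Lemma~\ref{lem:model} give
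\begin{equation}\label{eq:match}
  W_t(z)\le\theta_t\,V_t\bigl(B_ih(z')\bigr),\qquad
  \theta_t=\bigl(1+CK^2(t+1)e^{-\kappa t}\bigr)^d .
\end{equation}

\emph{Step 2: the density bound.} We have $\psi_0\le K^dW_0$. Moreover,
$\psi_t$ vanishes almost everywhere outside the set where $\rho\le K(t+1)$ and
$D\ge e^{\kappa t}/K$. If $\psi_t\le K_tW_t$, then Lemma~\ref{lem:branches}
and~\eqref{eq:match} give, almost everywhere,
\[
  \psi_{t+1}(z')=\frac1q\sum_j\psi_t(S_jz')
  \le\frac{K_t\theta_t}{q}\sum_iV_t\bigl(B_ih(z')\bigr)
  =K_t\theta_tW_{t+1}(z').
\]
The product $\prod_t\theta_t$ converges. By the first inequality of
Lemma~\ref{lem:model}, there is a constant $C_K$ such that
$\psi_t\le C_KD^{-d}$ for all $t$.

\emph{Step 3: small leads.} Let $0<2\Delta\le L$. On the set
$\{\delta\le\Delta,\ D\ge L\}$, one non-leader depth is at most $\Delta$ and
the other $d-1$ have sum at least $L/2$. The set is empty if $d=1$. If $d\ge2$,
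the integral of $D^{-d}$ over it is at most
\[
  C\Delta\int_{L/2}^\infty s^{d-2}s^{-d}\,ds\le C\Delta/L .
\]
Take $\Delta=e^{\gamma_1t}$ and $L=e^{\kappa t}/K$. For large $t$, Step~2 yields
\[
  \vol\{z\in\mathcal G:\delta_t\le e^{\gamma_1t}\}
  \le C\,C_KK\,e^{-(\kappa-\gamma_1)t}.
\]
This is summable. So for almost every $z\in\mathcal G$ we have
$\delta_t>e^{\gamma_1t}$ for all large $t$. Take the union over $K$ and
apply~\eqref{eq:ratio}. There $t+1\ge k/m$, and the constants are absorbed
because $\gamma<\gamma_1$.
\end{proof}

\subsection{Above the Threshold}

\begin{theorem}[An obstruction for every orbit]\label{thm:above}
For each $p\ge1$ there is $c_p>0$, depending only on $p$, $m$, and the
spectrum, such that every orbit with more than $2m$ active components at all
iterations satisfies
\begin{equation}\label{eq:limsup}
  \limsup_{k\to\infty}\frac{\norm{e_{k+p}}}{\norm{e_k}}\ge c_p .
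\end{equation}
If $n>2m$, this applies to every full-support orbit, and hence to almost every
initial point.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:above}]
The set of active components is eventually constant, and there are only
finitely many possible sets. After discarding finitely many cycles and the
inactive eigenvalues, we may assume that the orbit has full support and that
$n>2m$.

If $\delta_t,\delta_{t+1}\ge M\ge M_0$, then Lemma~\ref{lem:cycle}(e) gives
$D_{t+1}\le D_t-M+C$. Fix $M\ge\max\{M_0,C+1\}$, so that $D_{t+1}\le D_t-1$.
Since $D\ge0$, for every $t$ at least one of the leads
\[
  \delta_t,\ \delta_{t+1},\ \dots,\ \delta_{t+\lfloor D_t\rfloor+1}
\]
is less than $M$. Thus $\delta_t<M$ infinitely often, and~\eqref{eq:stall}
gives~\eqref{eq:limsup}.
\end{proof}

\subsection{At the Threshold}

When $n=2m$, the term $(2m-n)\delta$ vanishes and $D$ is driven by the bounded
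terms $\phi$. Almost every orbit is still obstructed, but some are not.

\begin{theorem}[An obstruction for almost every orbit]\label{thm:critical}
Let $n=2m$. For each $p\ge1$ there is $c_p>0$, depending only on $p$, $m$, and
the spectrum, such that~\eqref{eq:limsup} holds for almost every initial point.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
Here $d=q$. Put $\varepsilon=1/(36qd)$, and choose $M\ge\max\{M_0,2\}$ so large
that both error terms in Lemma~\ref{lem:cycle}(e) are at most $\varepsilon$ in
modulus. For $R\ge1$, let $\mathcal H_R$ be the set of points with a
full-support orbit, with $D_0\le R$, and with $\delta_t\ge M$ for all $t\ge0$.
It suffices to prove that every $\mathcal H_R$ is null. Then all the sets
$T^{-s}\mathcal H_R$ are null, almost every orbit has $\delta_t<M$ infinitely
often, and~\eqref{eq:stall} applies.

\emph{Step 1: counting words.} For $z\in\mathcal H_R$,
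Lemma~\ref{lem:cycle}(e) shows that $a_{t+1}$ is the runner-up at time $t$ and
that
\begin{equation}\label{eq:walk}
  D_t\le R+\varepsilon t+\sum_{s<t}\phi(a_s,a_{s+1}).
\end{equation}
It also shows that the pair $(a_t,a_{t+1})$ determines the spectral gap
containing $\mu_t$. Hence $T^k$ is injective on the part of $\mathcal H_R$ with
a given word $(a_0,\dots,a_k)$. It has Jacobian $q^k$ and maps this part into
$\{D\le R+Ck\}$. So the part has volume at most $C(R+k)^dq^{-k}$.

There are $nq^k$ words in which consecutive letters differ. Let $\mathbb P$ be
the uniform distribution on them. Then
\begin{equation}\label{eq:count}
  \vol(\mathcal H_R)\le C(R+k)^d\,
  \mathbb P(\text{the word occurs for some }z\in\mathcal H_R).
\end{equation}
We take $k=4^J$ and let $J\to\infty$.

\emph{Step 2: a martingale.} Under $\mathbb P$, each letter is uniform among
the $d$ letters that differ from its predecessor, given all earlier letters.
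By~\eqref{eq:phi}, $\sum_{b\ne a}\phi(a,b)=0$ for every $a$. So the sum
in~\eqref{eq:walk} is a martingale with bounded increments. By Azuma's
inequality~\cite{azuma}, it exceeds $\varepsilon t$ with probability at most
$\exp(-c\varepsilon^2t)$. Discard the words for which this happens at some
$t\in[2^J,k]$. They have total probability at most
$k\exp(-c\varepsilon^22^J)$. For large $J$, an orbit in $\mathcal H_R$ whose
word is not discarded satisfies
\begin{equation}\label{eq:smallD}
  D_t\le3\varepsilon t\qquad(2^J\le t\le k).
\end{equation}

\emph{Step 3: long alternations are forbidden.} Let $\xi_t=1$ if
$a_{t+1}=a_{t-1}$, and $\xi_t=0$ otherwise. Under $\mathbb P$, the variables
$\xi_1,\dots,\xi_{k-1}$ are independent and equal to $1$ with probability
$1/q$. Along an orbit in $\mathcal H_R$, the equality $\xi_t=1$ says that the
runner-up at time $t$ is the previous leader. Lemma~\ref{lem:cycle}(e) then
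gives $\delta_t\ge q\delta_{t-1}-\varepsilon$, and hence
$\delta_t-1\ge q(\delta_{t-1}-1)$. Since $M\ge2$, a run of $r$ consecutive ones
ending at time $t$ forces
\[
  q^r\le\delta_t\le D_t .
\]
For $J\le j<2J$, let $r_j$ be the least integer with
$q^{r_j}>6\varepsilon2^j$. By~\eqref{eq:smallD}, a word that occurs and is not
discarded has no run of $r_j$ ones within the block $2^j\le t<2^{j+1}$.

\emph{Step 4: long alternations are likely.} Let $u_s$ be the probability that
$s$ of these trials contain no run of $r$ ones. For $s\ge r$, the first such
run ends at trial $s+1$ exactly when the first $s-r$ trials contain none and
are followed by one zero and $r$ ones. Therefore
\[
  u_{s+1}=u_s-(1-q^{-1})q^{-r}u_{s-r}\le\bigl(1-\tfrac23q^{-r}\bigr)u_s .
\]
For large $J$ we have $1\le r_j\le2^{j-1}$ and $q^{r_j}\le6q\varepsilon2^j$. So
the $j$th block contains no run of $r_j$ ones with probability at most
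\[
  \exp\Bigl(-\frac23\cdot\frac{2^{j-1}}{6q\varepsilon2^j}\Bigr)
  =\exp\Bigl(-\frac1{18q\varepsilon}\Bigr)=e^{-2d}.
\]
The $J$ blocks are independent. By~\eqref{eq:count},
\[
  \vol(\mathcal H_R)\le C(R+4^J)^d
  \Bigl(4^J\exp(-c\varepsilon^22^J)+e^{-2dJ}\Bigr).
\]
Since $4<e^2$, the right-hand side tends to zero.
\end{proof}

\begin{proposition}[Exceptional superlinear orbits]\label{prop:exception}
If $n=2m$, then for every spectrum there is a full-support orbit that is
$m$-step $Q$-superlinear.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:exception}]
For a cyclic permutation $\pi$ of $\{1,\dots,n\}$, put
$\Phi(\pi)=\sum_a\phi(a,\pi a)$. The average of $\Phi$ over all cyclic
permutations is zero, because $\sum_{b\ne a}\phi(a,b)=0$. Its values on the
cycles $(1,3,2,4,\dots,n)$ and $(1,2,3,4,\dots,n)$ differ by
$2md(\ell_{13}+\ell_{24}-\ell_{12}-\ell_{34})>0$. So we can fix $\pi$ with
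$\Phi=\Phi(\pi)>0$. We construct, backward in time, an orbit whose leaders
follow $\pi$. For a point with leader $j$, list the depths in the order
$h=(h_{\pi j},h_{\pi^2j},\dots,h_{\pi^dj})$.

Let $z'$ have leader $j$ and a sufficiently large lead, and let
$a=\pi^{-1}j=\pi^dj$. In a fixed neighborhood of $\lambda_a$, the $j$th term
of~\eqref{eq:F} dominates all terms other than the $a$th. The sum without the
$a$th term therefore has constant sign there, and modulus $\asymp e^{z'_j}$. By
the intermediate value theorem, $F$ has a zero at distance
$\asymp e^{-h_a(z')/q}$ from $\lambda_a$. The corresponding preimage $z$
satisfies
\[
  z_a=z'_j+h_a(z')/q+O(1),\qquad z_l=z'_l+O(1)\quad(l\ne a).
\]
So $z$ has leader $a$, and its list of depths is $Bh+O(1)$, where $h$ is the
list of $z'$ and
\[
  B(y_1,\dots,y_d)=\bigl(y_d/q,\ y_1+y_d/q,\ \dots,\ y_{d-1}+y_d/q\bigr).
\]
Since $d=q$, the matrix $B$ has column sums one and fixes $u=(1,2,\dots,d)$.
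All entries of $B^d$ are positive. Hence the powers of $B$ decay geometrically
on vectors with sum zero.

Start from a point with list $\tau u$, where $\tau$ is large, and repeat the
backward step as long as the lead permits. By the decay just noted, every point
obtained satisfies
\begin{equation}\label{eq:ray}
  h=\frac{D}{|u|}\,u+O(1),
\end{equation}
uniformly in $\tau$ and in the number of steps. Each step changes $D$ by
$O(1)$. Choose $M\ge M_0$ large enough for the backward step, and so large that
the errors in Lemma~\ref{lem:cycle}(e) are at most $\Phi/(2n)$.
By~\eqref{eq:ray}, there is $R$, independent of $\tau$, such that the
construction can be continued while $D\ge R$ and all leads obtained are at
least $M$. By Lemma~\ref{lem:cycle}(e), any $n$ consecutive backward steps
decrease $D$ by at least $\Phi/2$. So the construction reaches a first point
with $D<R$. The number $r$ of steps needed tends to infinity with $\tau$.

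Run forward from that point. For $0\le t\le r$ the orbit
satisfies~\eqref{eq:ray} and
\[
  \frac{\Phi t}{2n}-C\le D_t\le R+Ct .
\]
Let $\tau\to\infty$ along a sequence for which every iterate converges in $X$;
this is possible because the sublevel sets of $D$ are compact. By
Lemma~\ref{lem:cycle}(b), the upper bounds on $D_t$ and $D_{t+1}$ bound
$\delta_t$ and $\rho_t$, and so keep $\mu_t$ away from the spectrum for each
fixed $t$. The limit is therefore a full-support orbit. It satisfies the same
estimates for all $t$, so $\delta_t\to\infty$ by~\eqref{eq:ray}. Now
apply~\eqref{eq:ratio}.
\end{proof}

Theorems~\ref{thm:below}, \ref{thm:above}, and~\ref{thm:critical} together give
the threshold.

\begin{corollary}[Exact threshold]\label{cor:threshold}
Let $m\ge2$, and let $A\succ0$ have $n\ge2$ distinct eigenvalues. The following
are equivalent.
\begin{enumerate}
\item[(i)] $m\ge(n+1)/2$.
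\item[(ii)] CSD is $m$-step $Q$-superlinear from almost every initial point.
\item[(iii)] For some $p\ge1$, CSD is $p$-step $Q$-superlinear from a set of
  initial points of positive measure.
\end{enumerate}
\end{corollary}

\subsection{No Open Family of Linearly Convergent Problems}

An orbit can escape Theorem~\ref{thm:above} by losing components at exact
resonances. An arbitrarily small perturbation of the problem always achieves
this.

\begin{theorem}[Density of superlinear problems]\label{thm:dense}
Fix $m\ge2$, $N\ge2$, and $x_*\in\R^N$. In the space of all pairs $(A,x_0)$
with $A\succ0$ of order $N$, the pairs for which CSD is nonterminating and
$m$-step $Q$-superlinear are dense. The pairs with
$\liminf_k\norm{e_k}^{1/k}>0$ form a meager set. In particular, they contain no
nonempty open set.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Let $\mathcal P_n$ be the space of pairs $(\lambda,w)$ consisting of a spectrum
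$0<\lambda_1<\dots<\lambda_n$ and positive initial weights. Let
$\mathcal Q_n\subset\mathcal P_n$ consist of the pairs whose orbit, which may
lose components, is $m$-step $Q$-superlinear. We show by induction on $n\ge2$
that $\mathcal Q_n$ is dense. For $n<2m$ this follows from
Theorem~\ref{thm:below}. Let $n\ge2m$.

\emph{Step 1: resonances are dense.} Fix the spectrum, and suppose that no
orbit starting in an open ball $U\subset X$ has a resonance. Then each $\mu_t$
is continuous on $U$ and avoids the spectrum, so it stays in one spectral gap.
Thus $T^t$ is injective on $U$ and has Jacobian $q^t$. Since $n\ge2m$,
Lemma~\ref{lem:cycle}(b) gives $D_{t+1}\le D_t+2m\rho_t+C$. By
Lemma~\ref{lem:resonance}, there are $K$ and a set $E\subset U$ of positive
volume on which $D_t\le K(t+1)^2$ for all $t$. Then
\[
  q^t\vol(E)\le CK^d(t+1)^{2d}\qquad(t\ge0),
\]
which is impossible.

\emph{Step 2: removing one eigenvalue.} Let $\mathcal U\subset\mathcal P_n$ be
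nonempty and open. By Step~1, it contains a pair $(\lambda,w_0)$ with a first
resonance $\mu_t=\lambda_i$, where $1<i<n$. Deleting the $i$th entries of
$\lambda$ and $w_{t+1}$ gives a point $P\in\mathcal P_{n-1}$.

Take any $\tilde P=(\tilde\lambda_l,v_l)_{l\ne i}\in\mathcal P_{n-1}$. Define
$\tilde\lambda_i$ to be the unique zero of
$\sum_{l\ne i}v_l(\tilde\lambda_l-\nu)^{-q}$ in
$(\tilde\lambda_{i-1},\tilde\lambda_{i+1})$. Define weights by
\[
  \tilde w_{t,i}=w_{t,i},\qquad
  \tilde w_{t,l}=\sigma\,v_l(\tilde\lambda_l-\tilde\lambda_i)^{-2m}\quad(l\ne i),
\]
where $\sigma>0$ makes the sum one. By the choice of $\tilde\lambda_i$, these
weights have mean $\tilde\lambda_i$. So one cycle annihilates component $i$ and
leads exactly to $\tilde P$. Finally, obtain $\tilde w_0$ from $\tilde w_t$ by
$t$ inverse branches for the spectrum $\tilde\lambda$, using the same sequence
of spectral gaps as the original orbit.

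By Lemma~\ref{lem:branches}, the map
$\tilde P\mapsto(\tilde\lambda,\tilde w_0)$ is continuous. It sends $P$ to
$(\lambda,w_0)$, and it sends $\mathcal Q_{n-1}$ into $\mathcal Q_n$. Since
$\mathcal Q_{n-1}$ is dense, $\mathcal Q_n$ meets $\mathcal U$. This completes
the induction.

\emph{Step 3: matrices and initial points.} Every pair $(A,x_0)$ is a limit of
pairs with $N$ distinct eigenvalues and positive initial weights. For such a
pair, keep the eigenvectors, the norm of $g_0$, and the signs of its components.
Every nearby point of $\mathcal P_N$ is then realized by a nearby pair. This
proves density.

For integers $j,k_0\ge1$, let $\mathcal L_{j,k_0}$ be the set of pairs with
$\norm{e_k}\ge j^{-k}$ for all $k\ge k_0$. A superlinear pair strictly violates
one of these inequalities. So do all nearby pairs, because each $e_k$ is
continuous in $(A,x_0)$ near a nonterminating pair. Hence
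$\mathcal L_{j,k_0}$ is nowhere dense, and the union of these sets is meager.
\end{proof}

\begin{remark}[The remaining $R$-linear question]\label{rem:open}
Let $n>2m$. Summing Lemma~\ref{lem:cycle}(b) along a full-support orbit gives
$(n-2m)\sum_{s<t}\delta_s\le D_0+2m\sum_{s<t}\rho_s+Ct$. With
Lemma~\ref{lem:cycle}(a), this yields
\[
  \log\frac{\norm{g_0}}{\norm{g_{mt}}}
  \le C\Bigl(t+D_0+\sum_{s<t}\rho_s\Bigr).
\]
So the errors have a geometric lower bound whenever the averages of $\rho_s$
are bounded. Lemma~\ref{lem:resonance} gives only $\rho_s=O(s)$, and we have
not been able to bound the averages for almost every orbit.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

For $m\ge2$ and every spectrum with $n\ge2$ distinct eigenvalues, the condition
$m\ge(n+1)/2$ characterizes almost-everywhere $m$-step $Q$-superlinear
convergence of CSD. The role of the exceptional initial points changes with
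$n$. Below the threshold they include the linear orbits of~\cite{liwang}. At
$n=2m$ the superlinear orbits are the exceptions. For $n>2m$, multistep
$Q$-superlinear convergence requires components to be annihilated exactly.

It remains open whether almost every orbit is only $R$-linear when $n>2m$. By
Theorem~\ref{thm:dense}, this cannot be proved by finding an open trapping
family of problems, as was done for the Barzilai--Borwein method. By
Remark~\ref{rem:open}, it would follow from an almost-everywhere bound on the
average size of the near-resonances.

\section*{Disclosure of automated assistance}

The results and the text of this paper were produced by a generative AI model.
The proofs use no numerical or symbolic computation.

\end{document}
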